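# Nonparametric identification of the volatility matrix under an arbitrary Lévy driver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what one path of $X=\int\sigma\,\mathrm dZ$ on a fixed time interval reveals about $\sigma$, when $Z$ is an arbitrary $d$-dimensional Lévy process with known law. The volatility may be any predictable process in a closed matrix group, provided that it and its inverse have finite moments of all orders. We find a closed subgroup $H$, defined by a linear condition on the characteristics of $Z$, such that the path determines the coset $\sigma_tH$ for almost every $t$. Conversely, an $L^2$-continuous functional that can be estimated consistently for all such volatilities depends only on these cosets. The cosets can be estimated from discrete high-frequency data, uniformly over any class with prescribed moment bounds and a prescribed mean-square modulus of continuity. No scaling property is needed. For the isotropic variance gamma driver, for example, the spot covariance matrix is identified exactly up to a time-varying scalar factor.

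*JEL classification:* C13, C14

*Keywords:* Fisher information; Identification; Lévy process; Nonparametric estimation; Spot volatility; Variance gamma process

## 1. Introduction

High-frequency econometrics starts from the fact that a price driven by Brownian motion reveals its own volatility. The quadratic variation gives $\sigma_t\sigma_t^\top$, which is the matrix $\sigma_t$ up to an orthogonal factor, and local averages of squared returns estimate it (Foster and Nelson, 1996). Heavy tails in financial data have led to many other drivers, from the stable processes of Mandelbrot (1963) to the variance gamma process of Madan and Seneta (1990). We ask what takes the place of $\sigma_t\sigma_t^\top$ for a general driver.

Consider the model

$$X_t=\int_0^t\sigma_s\,\mathrm dZ_s,\qquad 0\le t\le1,\tag{1}$$

where $Z$ is a Lévy process in $\mathbb R^d$ and $\sigma_t$ is an invertible matrix. Zhao and Wu (2009) estimated a smooth deterministic $\sigma$ by local medians when $d=1$ and $Z$ is symmetric stable. Their method uses the scaling property, and they posed the treatment of more general Lévy processes as an open problem. Scaling, exact or approximate, also underlies the work of Aït-Sahalia and Jacod (2007) on constant volatility, Todorov and Tauchen (2012) on integrated functionals, and Yan et al. (2026) on stochastic spot volatility.

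Without scaling, recovery can fail. Tsilevich et al. (2001) showed that multiplying the jumps of a gamma process by a function bounded away from zero and infinity gives an equivalent law. Von Renesse et al. (2008) extended this to predictable multipliers and to subordinators with a similar Lévy density. Belomestny et al. (2022) estimate volatility under a gamma driver on a growing time span. For the related problem of recovering a time change, see Geman et al. (2002) and Bull (2014).

The usual tool for such identification questions is the criterion for two Lévy processes to have singular laws; see Newman (1973), Sato (1999, Section 33) and Aït-Sahalia and Jacod (2014, Chapter 5). It compares two fixed hypotheses, and it does not settle the nonparametric problem. We exhibit a driver for which all constant volatilities give mutually singular laws, although no nonconstant continuous functional of a general volatility can be estimated consistently.

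Our main result covers every Lévy process in every dimension. We attach to $Z$ a closed matrix group $H$, its *hidden group*. For every predictable volatility that, together with its inverse, has moments of all orders, the path reveals $\sigma_tH$. In that class it reveals nothing more, in the sense of Theorem 1. The volatility may be discontinuous and may depend on $Z$. For Brownian motion $H$ is the orthogonal group, and for the gamma process it consists of all positive numbers. In dimension two or more, infinitely many jumps in nondegenerate directions always suffice to recover the shape of the volatility matrix, however sparse the jumps are.

This answers the volatility part of the problem of Zhao and Wu at the level of identification and consistency, for a driver with known law. We do not obtain rates, and our general estimator comes from a minimax argument and has no closed form. The volatilities used in the general impossibility result need not be continuous.

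Section 2 gives the definitions. Section 3 states the identification theorem, and Section 4 treats discrete observations. Section 5 gives criteria for computing $H$, which Section 6 applies to particular drivers. The proofs are collected in Section 7.

## 2. Lévy processes and opaque groups

Let $Z$ be a Lévy process relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Write $\mathbb E e^{\mathrm iu\cdot Z_t}=e^{t\psi(u)}$, where

$$\psi(u)=\mathrm iu\cdot b-\tfrac12u^\top cu+\int\big(e^{\mathrm iu\cdot x}-1-\mathrm iu\cdot x\mathbf 1_{|x|\le1}\big)\nu(\mathrm dx).$$

We say that $Z$ is *the sum of its jumps* if it has finite variation and no drift. We use $|\cdot|$ for the Euclidean norm of vectors and matrices and $\|\cdot\|$ for the operator norm. The weight $w(g)=\max(\|g\|,\|g^{-1}\|)$ is submultiplicative and at least one.

Fix a closed subgroup $G$ of $GL_d(\mathbb R)$. It expresses prior restrictions on $\sigma$, such as being diagonal or triangular. The model of Zhao and Wu has $d=1$ and $G=(0,\infty)$. A volatility $\sigma$ is *admissible* if it is predictable, $G$-valued, and

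$$\mathbb E\int_0^1w(\sigma_t)^p\,\mathrm dt<\infty\quad\text{for all }p\in\mathbb N.\tag{2}$$

The filtered probability space is arbitrary. Let $(\mathcal G_t)$ be the usual augmentation of the filtration generated by $X$.

Let $\mathcal T$ be the set of real $C^2$ functions $F$ on $\mathbb R^d$ with $F(0)=0$ that are bounded together with their first two derivatives. Define

$$\mathcal AF(g)=\nabla F(0)\cdot gb+\tfrac12\operatorname{tr}\{gcg^\top\nabla^2F(0)\}+\int\{F(gx)-\nabla F(0)\cdot gx\mathbf 1_{|x|\le1}\}\nu(\mathrm dx).$$

This is the limit of $t^{-1}\mathbb EF(gZ_t)$ as $t\downarrow0$, and $|\mathcal AF|\le C\|F\|_{C^2}w^2$. Writing $\mathcal AF^2$ for $\mathcal A(F^2)$, we have

$$\mathcal AF^2(g)=\nabla F(0)^\top gcg^\top\nabla F(0)+\int F(gx)^2\nu(\mathrm dx),\qquad \mathcal AF(hg)=\mathcal A(F\circ h)(g).\tag{3}$$

For a closed subgroup $L\subset G$, let $\mathcal M(L)$ be the space of signed measures $\mu$ on $L$ with $\|\mu\|_p=\int w^p\,\mathrm d|\mu|<\infty$ for all $p$. Put $\mu(f)=\int f\,\mathrm d\mu$. For $\mu,\kappa\in\mathcal M(L)$ with $\kappa\ge0$, write $\mu\prec\kappa$ if there is $C<\infty$ such that

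$$\{\mu(\mathcal AF)\}^2\le C\,\kappa(\mathcal AF^2)\quad\text{for all }F\in\mathcal T.\tag{4}$$

This is a finite Fisher information condition, in the variational form of Huber (1981).

**Definition 1.** Let $\mathcal N(L)$ be the set of $\mu\in\mathcal M(L)$ with $\mu(L)=0$ and $\mu\prec\kappa$ for some $\kappa\ge0$ in $\mathcal M(L)$. Let $\mathcal O(L)$ be the set of continuous functions $f$ on $L$, bounded by a multiple of a power of $w$, with $\mu(f)=0$ for all $\mu\in\mathcal N(L)$. The closed subgroup $L$ is *opaque* if $\mathcal O(L)$ contains only constants.

By (3), $\mathcal N(L)$ and $\mathcal O(L)$ are vector spaces invariant under left translation. They depend only on $L$ and the triplet $(b,c,\nu)$.

## 3. Identify $\sigma$: The hidden group

We first explain the definition informally. The sum of $F$ over the increments of $X$ on a fine grid has drift $\int\mathcal AF(\sigma_t)\,\mathrm dt$ and conditional variance $\int\mathcal AF^2(\sigma_t)\,\mathrm dt$. Suppose that $\sigma$ oscillates rapidly with occupation measure $\kappa$. Then (4) says that a perturbation of $\kappa$ in the direction $\mu$ has a bounded signal-to-noise ratio for all such statistics. The functions in $\mathcal O(G)$ are those whose averages are unaffected by these perturbations, so we expect them to be observable.

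They determine $\sigma_t$ modulo the closed subgroup $G'$, where in general

$$L'=\{h\in L:\ f(gh)=f(g)\text{ for all }g\in L,\ f\in\mathcal O(L)\}.\tag{5}$$

We can then divide out the known part of $\sigma_t$ and start again in $G'$. The second round may reveal more, since fewer oscillations are available in the smaller group. The procedure stops at an opaque group.

**Theorem 1.** *Let $Z$ be any Lévy process in $\mathbb R^d$ and $G$ any closed subgroup of $GL_d(\mathbb R)$. There is an opaque subgroup $H\subset G$ that contains every opaque subgroup of $G$. It has the following properties.*

(i) *For every admissible $\sigma$, the $G/H$-valued process $\sigma_tH$ agrees $\mathrm dt\otimes\mathbb P$-almost everywhere with a $(\mathcal G_t)$-predictable process.*

(ii) *Let $s,s'$ be $G$-valued step functions with $s_tH=s'_tH$ for all $t$, and let $\epsilon>0$. There are admissible $\sigma,\sigma'$, independent of $Z$, with $\|\sigma-s\|_{L^2}\le\epsilon$ and $\|\sigma'-s'\|_{L^2}\le\epsilon$ almost surely, for which the two laws of the path $X$ are not mutually singular.*

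(iii) *Let $\Psi$ be an $L^2$-continuous real functional on the deterministic admissible volatilities. Suppose that a sequence of measurable functions of the path $X$ converges in probability to $\Psi(s)$ under every deterministic admissible $s$. Then $\Psi(s)=\Psi(s')$ whenever $s_tH=s'_tH$ for almost every $t$.*

We call $H$ the *hidden group*. If $K\subset L$ is opaque, then $K\subset L'$, since $k\mapsto f(gk)$ belongs to $\mathcal O(K)$ for $f\in\mathcal O(L)$ and $g\in L$. Hence $H$ is the group at which the chain $G\supset G'\supset G''\supset\cdots$ stops, with intersections taken at limit stages.

## 4. Nonparametric estimation from discrete observations

The reconstruction in Theorem 1(i) could depend on the joint law of $(\sigma,Z)$. The next theorem removes this dependence and uses only $X_{i/n}$, $0\le i\le n$.

**Condition 1.** For given constants $C_p$, $p\in\mathbb N$, and a given nondecreasing function $\omega$ with $\omega(0+)=0$, the admissible volatility $\sigma$ satisfies

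$$\mathbb E\int_0^1w(\sigma_t)^p\,\mathrm dt\le C_p,\qquad \mathbb E\int_\delta^1|\sigma_t-\sigma_{t-\delta}|^2\,\mathrm dt\le\omega(\delta),\quad 0<\delta<1.$$

Every admissible volatility satisfies Condition 1 for some $(C_p)$ and $\omega$, because translation is continuous in $L^2$.

**Theorem 2.** *Let $\Phi:G\to\mathbb R$ be continuous, bounded by a multiple of a power of $w$, and such that $\Phi(gh)=\Phi(g)$ for $g\in G$, $h\in H$. Given $(C_p)$, $\omega$ and the law of $Z$, there are estimators $\hat\Phi_n(\cdot)$ based on $(X_{i/n})_{0\le i\le n}$ with*

$$\sup_\sigma\ \mathbb E\int_0^1|\hat\Phi_n(t)-\Phi(\sigma_t)|\,\mathrm dt\to0,\tag{6}$$

*where the supremum is over all $\sigma$ satisfying Condition 1. Likewise, every bounded $L^2$-continuous functional $\Psi$ that depends only on the cosets can be estimated with mean absolute error tending to zero uniformly over this class.*

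## 5. Computing the hidden group

Say that the small jumps are *nondegenerate* if $\nu(\mathbb R^d)=\infty$ and, for every unit vector $u$,

$$\lim_{\delta\downarrow0}\limsup_{r\downarrow0}\frac{\nu(|x|>r,\ |u\cdot x|<\delta|x|)}{\nu(|x|>r)}=0.\tag{7}$$

For an infinite $\nu$, (7) is automatic when $d=1$ or when $Z$ is isotropic.

**Theorem 3.** *Let $H$ be the hidden group.*

(i) *Every $h\in H$ satisfies $hch^\top=c$. If $Z$ is symmetric stable, then $H=\{g\in G:gZ\overset{\mathcal D}=Z\}$.*

(ii) *If the small jumps are nondegenerate, there is a positive definite $\Sigma$ such that $h\Sigma h^\top$ is a multiple of $\Sigma$ for every $h\in H$. If in addition*

$$\int_{|x|<1/2}\frac{\nu(\mathrm dx)}{\log^2|x|}=\infty,\tag{8}$$

*then $h\Sigma h^\top=\Sigma$ for every $h\in H$, so $H$ is compact.*

(iii) *If the components of $Z$ are independent and each has infinitely many jumps, then every $h\in H$ is a permutation matrix times a diagonal matrix.*

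Thus, with nondegenerate small jumps, $\sigma_t\Sigma\sigma_t^\top$ is identified up to a scalar, and under (8) it is identified completely. Part (iii) identifies the directions of the columns of $\sigma_t$ up to order. It is a spot version of the identification theorem of independent component analysis (Comon, 1994).

In two important cases, opacity reduces to an explicit test.

**Theorem 4.** (i) *Let $Z$ be symmetric and $L\subset G$ a compact subgroup with Haar probability $\mathrm dg$. For a continuous function $\chi$ on $L$, put $\nu_\chi(B)=\int_L\chi(g)\nu(g^{-1}B)\,\mathrm dg$. Then $L$ is opaque if and only if $gcg^\top=c$ on $L$ and*

$$\int\Big|\frac{\mathrm d\nu_\chi}{\mathrm d\nu_1}\Big|^2\mathrm d\nu_1<\infty\tag{9}$$

*for every nontrivial irreducible character $\chi$ of $L$.*

(ii) *Let $d=1$ and $G=(0,\infty)$. Let $Z$ be self-decomposable, that is, $\nu(\mathrm dx)=k(x)|x|^{-1}\mathrm dx$ with $k$ nonincreasing in $|x|$ on each half-line. Put $n_j^\pm=\nu(\pm(e^{-j-1},e^{-j}])$. If $Z$ is the sum of its jumps and*

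$$\sum_{j\ge0}\Big(\sqrt{n^\pm_{j+1}}-\sqrt{n^\pm_j}\Big)^2<\infty\quad\text{for both signs},\tag{10}$$

*then $H=(0,\infty)$. In every other case $H=\{1\}$.*

For a symmetric driver satisfying (7) and (8), $H$ is therefore the largest compact subgroup of $G$ that passes the test in (i). For a driftless subordinator with $k(x)=\log^\gamma(1/x)$ on $(0,1)$, $\gamma\ge0$, part (ii) shows that volatility is identified if and only if $\gamma\ge1$.

## 6. An application to particular drivers

A group $L$ is opaque if $\delta_g-\delta_I\in\mathcal N(L)$ for every $g\in L$. This membership holds when $gZ\overset{\mathcal D}=Z$. It also holds when $Z$ is the sum of its jumps and the image measure $g\nu$ is at finite Hellinger distance from $\nu$, because

$$\Big\{\int F\,\mathrm d(g\nu-\nu)\Big\}^2\le2\int\big(\sqrt{\mathrm dg\nu}-\sqrt{\mathrm d\nu}\big)^2\int F^2\,\mathrm d(g\nu+\nu).\tag{11}$$

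The Lévy measure $e^{-x}x^{-1}\mathrm dx$ of the gamma process is at finite Hellinger distance from each of its dilations. Applying a Markov kernel does not increase this distance. The same property therefore holds for the variance gamma process, which is Brownian motion run on a gamma clock. Together with Theorem 3, these remarks give Table 1. In the isotropic cases, $O(d)\subset H$ forces $\Sigma$ to be a multiple of $I$.

**Table 1.** Hidden groups for $G=GL_d(\mathbb R)$.

| Driver | $H$ | What is identified |
|---|---|---|
| Standard Brownian motion | $O(d)$ | $\sigma\sigma^\top$ |
| Isotropic, satisfying (8) | $O(d)$ | $\sigma\sigma^\top$ |
| Isotropic variance gamma | $(0,\infty)\cdot O(d)$ | $\sigma\sigma^\top/\operatorname{tr}(\sigma\sigma^\top)$ |
| iid symmetric $\alpha$-stable components, $\alpha<2$ | Signed permutations | Columns, up to sign and order |
| iid symmetric variance gamma components | Permutations times diagonal matrices | Lines spanned by the columns, up to order |

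In the isotropic variance gamma model, spot correlations and betas can thus be estimated consistently on a fixed interval, while the level of volatility cannot.

In the next two examples $G=(0,\infty)$ and $Z$ is a driftless subordinator.

**Example 1.** Let $\nu=\sum_{j\ge1}\delta_{2^{-j}}$. By (11), $2^{\mathbb Z}\subset H$. Lemma 6 below, with $F_k(x)=k^{-1}\cos(2\pi\log_2x)\mathbf 1_{x>2^{-k}}$, shows that $\cos(2\pi\log_2h)$ is constant on $H$. So $H=2^{\mathbb Z}$, and volatility is identified exactly up to powers of two.

**Example 2.** Let $\nu$ have density $\lambda(y)=(2+\sin y^2)\mathbf 1_{y>0}$ in the variable $y=\log(1/x)$. For $\theta\ne0$ we have $\int\{\sqrt{\lambda(y+\theta)}-\sqrt{\lambda(y)}\}^2\mathrm dy=\infty$. Lévy measures at infinite Hellinger distance give singular laws (Newman, 1973), so any two constant volatilities can be told apart without error.

Now let $\varphi$ be smooth, supported in $[-\theta_0,\theta_0]$, with integral zero. The function $y\mapsto\int\varphi(\theta)\lambda(y+\theta)\,\mathrm d\theta$ is bounded, vanishes for $y<-\theta_0$, and is $O(1/y)$ by integration by parts. It is therefore square integrable. By the Cauchy–Schwarz inequality, the image $\mu$ of $\varphi(\theta)\mathrm d\theta$ under $\theta\mapsto e^\theta$ satisfies $\mu\prec\delta_{\exp\theta_0}$. Only constants annihilate all these measures, so $H=(0,\infty)$. This is the example announced in Section 1.

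## 7. Proofs

We use standard stochastic calculus as in Jacod and Shiryaev (2003). In particular, for predictable $\xi$, the Lévy–Itô decomposition gives

$$\mathbb E\Big(1\wedge\Big|\int_0^1\xi\,\mathrm dZ\Big|\Big)\le Ca+\int_{|x|>1}(1\wedge a|x|)\,\nu(\mathrm dx),\qquad a^2=\mathbb E\|\xi\|^2_{L^2},\tag{12}$$

and the bound tends to zero with $a$. We also use the fact that a continuous injection between Polish spaces has a Borel image and a Borel inverse.

### 7.1. Proof of Theorem 1

Lemma 1 gives the positive part, and Lemmas 2–5 give the negative part. The bracket computation in Lemma 1 is the one used in the innovations approach to filtering (Fujisaki et al., 1972).

**Lemma 1.** *Let $\sigma$ be admissible with values in a closed subgroup $L$, and let $f\in\mathcal O(L)$. Then $f(\sigma)$ agrees almost everywhere with a $(\mathcal G_t)$-predictable process.*

**Proof.** For $F\in\mathcal T$, the process

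$$S_t=\nabla F(0)\cdot X_t+\tfrac12\operatorname{tr}\{\nabla^2F(0)[X]^c_t\}+\sum_{u\le t}\{F(\Delta X_u)-\nabla F(0)\cdot\Delta X_u\}$$

is $(\mathcal G_t)$-adapted. By the Lévy–Itô decomposition and (3), $S_t-\int_0^t\mathcal AF(\sigma_u)\,\mathrm du$ is a square-integrable $(\mathcal F_t)$-martingale with predictable bracket $\int_0^t\mathcal AF^2(\sigma_u)\,\mathrm du$.

Fix $a\in[0,1)$ and $A\in\mathcal F_a$. Under $\mathrm dt\otimes\mathbb P$, take regular conditional distributions given the $(\mathcal G_t)$-predictable $\sigma$-field. They yield kernels $0\le\pi^A_t\le\pi_t$ on $L$ such that $\pi_t(\phi)$ and $\pi^A_t(\phi)$ are the conditional expectations of $\phi(\sigma_t)$ and $\mathbf 1_A\phi(\sigma_t)$. By (2), they belong to $\mathcal M(L)$ almost everywhere. The measure

$$\mu_t=\pi^A_t-\pi^A_t(L)\,\pi_t$$

has total mass zero.

Testing against $\mathbf 1_B\mathbf 1_{(s,t]}$, $B\in\mathcal G_s$, shows that $M_t=S_t-\int_0^t\pi_u(\mathcal AF)\,\mathrm du$ is a square-integrable $(\mathcal G_t)$-martingale. Since $[M]=[S]$, its bracket in that filtration is $\langle M\rangle_t=\int_0^t\pi_u(\mathcal AF^2)\,\mathrm du$.

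Let $D_t=\mathbb P(A\mid\mathcal G_t)$. For $a\le s<t$ and $B\in\mathcal G_s$, we have $A\cap B\in\mathcal F_s$. Therefore

$$\begin{aligned}\mathbb E\big[\mathbf 1_B(\langle D,M\rangle_t-\langle D,M\rangle_s)\big]&=\mathbb E[\mathbf 1_B\mathbf 1_A(M_t-M_s)]\\&=\mathbb E\Big[\mathbf 1_B\mathbf 1_A\int_s^t\{\mathcal AF(\sigma_u)-\pi_u(\mathcal AF)\}\,\mathrm du\Big]\\&=\mathbb E\Big[\mathbf 1_B\int_s^t\mu_u(\mathcal AF)\,\mathrm du\Big].\end{aligned}$$

Hence $\mathrm d\langle D,M\rangle_t=\mu_t(\mathcal AF)\,\mathrm dt$ on $(a,1]$. The increasing process $\langle D\rangle$ has a finite derivative $q_t$ almost everywhere. Differentiating the Kunita–Watanabe inequality gives

$$\{\mu_t(\mathcal AF)\}^2\le q_t\,\pi_t(\mathcal AF^2)\quad\text{almost everywhere on }(a,1]\times\Omega.\tag{13}$$

A countable subset of $\mathcal T$ approximates every $F\in\mathcal T$ locally in $C^2$, with bounded $C^2$ norms. By dominated convergence, (13) holds for all $F$ outside a single null set. Thus $\mu_t\in\mathcal N(L)$, and so $\mu_t(f)=0$, almost everywhere on $(a,1]\times\Omega$. For $a'>a$ it follows that

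$$\mathbb E\Big[\mathbf 1_A\int_a^{a'}\{f(\sigma_t)-\pi_t(f)\}\,\mathrm dt\Big]=\mathbb E\int_a^{a'}\mu_t(f)\,\mathrm dt=0.$$

The process $f(\sigma)-\pi(f)$ is integrable and $(\mathcal F_t)$-predictable, and it does not depend on $A$. The sets $(a,a']\times A$ form a $\pi$-system generating the predictable $\sigma$-field on $(0,1]\times\Omega$. Hence $f(\sigma)=\pi(f)$ almost everywhere. ◇

Below, "absolutely continuous" refers to a left Haar measure $\mathrm dh$ of $L$. For $\varphi\in C_c(L)$, define $\varphi*\mu$ by $(\varphi*\mu)(f)=\iint f(hg)\varphi(h)\,\mathrm dh\,\mu(\mathrm dg)$. This measure is absolutely continuous. By (3) and the Cauchy–Schwarz inequality,

$$\mu\prec\kappa\quad\text{implies}\quad\varphi*\mu\prec|\varphi|*\kappa.\tag{14}$$

Let $\mathcal N_0(L)$ be the span of the measures $\varphi*\mu$ with $\mu\in\mathcal N(L)$. Its elements lie in $\mathcal N(L)$ and satisfy (4) with an absolutely continuous $\kappa$.

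**Lemma 2.** *If $L$ is opaque, then for each $p$ the space $\mathcal N_0(L)$ is $\|\cdot\|_p$-dense among the absolutely continuous members of $\mathcal M(L)$ with mass zero.*

**Proof.** A continuous linear functional on $L^1(w^p\mathrm dh)$ is given by a Borel function $f$ with $|f|\le Cw^p$. Suppose that it vanishes on $\mathcal N_0(L)$. Then $f_\varphi(g)=\int f(hg)\varphi(h)\,\mathrm dh$ is continuous, is $O(w^p)$, and annihilates $\mathcal N(L)$. So it is constant. Letting $\varphi$ run through an approximate identity shows that $f$ is constant almost everywhere. The Hahn–Banach theorem gives the claim. ◇

For $\mu\in\mathcal M(L)$ put $\psi_\mu(u)=\int\psi(g^\top u)\,\mu(\mathrm dg)$. If $\rho\in\mathcal M(L)$ is nonnegative, then $\psi_\rho$ is the exponent of a Lévy process $Z^\rho$. Its Gaussian covariance is $c_\rho=\int gcg^\top\rho(\mathrm dg)$ and its Lévy measure is $\nu^\rho=\int g\nu\,\rho(\mathrm dg)$.

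**Lemma 3.** *Let $\rho\ge0$. There is a bilinear form $\langle\cdot,\cdot\rangle_\rho$ on $\{\mu:\mu\prec\rho\}$ with the following property. If $\mu\prec\rho$ and $\rho+\mu\ge0$, the law of $Z^{\rho+\mu}$ on $[0,t]$ has a density $E^\mu_t$ with respect to that of $Z^\rho$. For two such measures,*

$$\mathbb E(E_t^\mu E_t^{\mu'})=\exp(t\langle\mu,\mu'\rangle_\rho).\tag{15}$$

**Proof.** Consider the Hilbert space of pairs $v=(v_0,v_1)$ with squared norm $v_0^\top c_\rho v_0+\int v_1^2\,\mathrm d\nu^\rho$, modulo null vectors. The pair $(\nabla F(0),F)$ has squared norm $\rho(\mathcal AF^2)$. By (4), there is a unique $v^\mu$ in the closure of these pairs with $\mu(\mathcal AF)=\langle v^\mu,(\nabla F(0),F)\rangle$. It is linear in $\mu$. Set $\langle\mu,\mu'\rangle_\rho=\langle v^\mu,v^{\mu'}\rangle$.

Let $W$ and $\tilde N$ be the Gaussian part and the compensated jump measure of $Z^\rho$. Let $\mathcal E(v)$ be the stochastic exponential of the Lévy martingale $v_0\cdot W+\int v_1\,\mathrm d\tilde N$. The product formula for stochastic exponentials gives $\mathbb E\{\mathcal E_t(v)\mathcal E_t(v')\}=e^{t\langle v,v'\rangle}$. This also holds for complex pairs, with the form extended bilinearly. Since $\exp\{\mathrm iu\cdot Z^\rho_t-t\psi_\rho(u)\}=\mathcal E_t(\mathrm iu,e^{\mathrm iu\cdot x}-1)$, we get

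$$\mathbb E\{\mathcal E_t(v^\mu)e^{\mathrm iu\cdot Z^\rho_t}\}=\exp\{t\psi_\rho(u)+t\psi_\mu(u)\}.$$

The stochastic exponential is a product of independent factors over disjoint intervals. So weighting by $E^\mu_t=\mathcal E_t(v^\mu)$ gives the finite-dimensional characteristic functions of $Z^{\rho+\mu}$. ◇

**Lemma 4.** *Let $L$ be opaque. Let finitely many measures $\rho^i$ be given as finite convex combinations $\rho^i=\sum_jp_{ij}\rho^{ij}$ of nonnegative absolutely continuous members of $\mathcal M(L)$, all of mass $m$. Let $a>0$ and $p\in\mathbb N$. Then there are absolutely continuous $\kappa\ge0$ and $\mu^{ij}$ in $\mathcal M(L)$ with*

$$\kappa(L)=a,\qquad\|\kappa\|_p\le2a,\qquad\mu^{ij}(L)=0,\qquad\mu^{ij}\prec\kappa,\qquad\sum_jp_{ij}\mu^{ij}=0,$$

*such that $\beta^{ij}=\rho^i+\kappa+\mu^{ij}$ satisfies $\rho^{ij}\le\beta^{ij}\le\rho^{ij}+2\kappa$.*

**Proof.** By Lemma 2, there are $e^{ij}$ of arbitrarily small $\|\cdot\|_p$-norm with $\mu^{ij}=\rho^{ij}-\rho^i+e^{ij}\in\mathcal N_0(L)$. The average $\sum_jp_{ij}e^{ij}=\sum_jp_{ij}\mu^{ij}$ is also small and lies in $\mathcal N_0(L)$. After subtracting it, we may assume that it is zero.

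Choose an absolutely continuous $\kappa_0\ge0$ with $\mu^{ij}\prec\kappa_0$ for all $i,j$. After rescaling $\kappa_0$, the measure $\kappa_0+\sum_{i,j}|e^{ij}|$ has $\|\cdot\|_p$-norm at most $a/2$. Obtain $\kappa$ by raising its mass to $a$ with an absolutely continuous measure on $\{w^p<3/2\}$. Then $\beta^{ij}=\rho^{ij}+\kappa+e^{ij}$ and $|e^{ij}|\le\kappa$. ◇

We now iterate this splitting on finer and finer time scales. The tree of averages is modelled on the construction of martingales in nondentable sets (Diestel and Uhl, 1977). Randomizing over short cells is a standard device for lower bounds (Ingster and Suslina, 2003).

**Lemma 5.** *Let $L$ be opaque, $h_0,h_1\in L$, $\tau\in(0,1]$ and $\epsilon>0$. On $[0,\tau]$ there are admissible $L$-valued $\sigma^0,\sigma^1$, independent of $Z$, with $\|\sigma^\iota-h_\iota\|_{L^2}\le\epsilon$ almost surely, such that the laws of $\int\sigma^0\mathrm dZ$ and $\int\sigma^1\mathrm dZ$ are not mutually singular.*

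**Proof.** *Step 1: a tree of measures.* Take $\delta\in(0,1/2)$, and set $a_k=\delta2^{-k}$ and $m_k=1-\delta2^{-k}$. Let $\gamma^0,\gamma^1\ge0$ be compactly supported absolutely continuous measures of mass $m_0$, carried within distance $\delta$ of $h_0$ and $h_1$. Apply Lemma 4 to the single measure $(\gamma^0+\gamma^1)/2$, with $a=a_1$ and $p=4$. This gives $\kappa_1$ and two *nodes of level one*, $\beta^0$ and $\beta^1$.

Suppose that the finitely many nodes $\rho^i$ of level $k$, each of mass $m_k$, have been constructed. Restrict $\rho^i$ to the sets of a finite Borel partition, discard null pieces, and rescale the others to mass $m_k$. This writes $\rho^i=\sum_jp_{ij}\rho^{ij}$. Choose the partition so that

$$\sum_jp_{ij}\int|g-g_{ij}|^2\rho^{ij}(\mathrm dg)\le1/k,\tag{16}$$

where $g_{ij}$ is the barycentre of $\rho^{ij}/m_k$. Lemma 4, with $a=a_{k+1}$ and $p=k+4$, gives $\kappa_{k+1}$ and the *children* $\beta^{ij}$ of $\rho^i$. These are the nodes of level $k+1$.

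The measures $\pi^\iota=\beta^\iota+\sum_{k\ge2}\kappa_k$ are probabilities in $\mathcal M(L)$, and $\|\pi^\iota-\gamma^\iota\|_4\le4\delta$. So $\delta$ can be fixed in advance to ensure that $\int|g-h_\iota|^2\pi^\iota(\mathrm dg)\le\epsilon^2/2$.

*Step 2: random labels.* Divide $[0,\tau]$ into $N_k$ equal cells at level $k$, where $N_1=1$ and $N_k$ divides $N_{k+1}$. Under hypothesis $\iota$, label the cell of level one by $\beta^\iota$. Inside a cell labelled $\rho^i$, label the cells of the next level independently, using $\beta^{ij}$ with probability $p_{ij}$. Let $\beta_{k,t}$ be the label of level $k$ at time $t$.

Given the labels, let $X^k$ have independent increments and evolve like $Z^{\beta_{k,t}}$ on each cell of level $k$. Denote its unconditional law by $P^\iota_k$. By (15), the densities of $P^0_1$ and $P^1_1$ have a product with positive expectation. Hence their total variation distance is $d_{TV}(P_1^0,P_1^1)=1-\eta$ for some $\eta>0$.

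Let $\tilde P^\iota_k$ be the law of $X^k$ plus an independent copy of $Z^{\kappa_{k+1}}$. The added process is the same under both hypotheses, so

$$d_{TV}(\tilde P^0_k,\tilde P^1_k)\le d_{TV}(P^0_k,P^1_k).$$

Condition on the labels of level $k$ and put $N=N_{k+1}$. Both $X^{k+1}$ and $X^k+Z^{\kappa_{k+1}}$ then have independent pieces on the $N$ new cells. On a cell with parent $\rho^i$, the density of the first piece with respect to the second is $\sum_jp_{ij}E^{\mu^{ij}}_{\tau/N}$. By (15), its second moment is

$$\sum_{j,l}p_{ij}p_{il}\exp\Big\{\frac\tau N\langle\mu^{ij},\mu^{il}\rangle_{\rho^i+\kappa_{k+1}}\Big\}=1+O(N^{-2}),$$

since $\sum_jp_{ij}\mu^{ij}=0$. The bound is uniform over the finitely many parents. The conditional chi-square divergence on $[0,\tau]$ is therefore $O(1/N)$. Choose $N_{k+1}$ so large that $d_{TV}(P^\iota_{k+1},\tilde P^\iota_k)\le\eta2^{-k-2}$ for both $\iota$. Summing gives

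$$d_{TV}(P^0_k,P^1_k)\le1-\eta/2\quad\text{for all }k.\tag{17}$$

*Step 3: the limit.* Fix $\iota$ and $t$. The measures $\mathbb E\beta_{k,t}=\beta^\iota+\kappa_2+\cdots+\kappa_k$ increase to $\pi^\iota$. The matrices $\int g\,\mathrm d(\beta_{k,t}-\kappa_2-\cdots-\kappa_k)$ form an $L^2$-bounded martingale in $k$. Hence the barycentre of $\beta_{k,t}/m_k$ converges, almost surely and in $L^2$, to a jointly measurable limit $\sigma^\iota_t$.

The barycentre minimizes the mean squared distance. By (16) and $\beta^{ij}\le\rho^{ij}+2\kappa_{k+1}$, the expected second moment of $\beta_{k+1,t}$ about it is at most

$$\frac1k+4\int|g|^2\mathrm d\kappa_{k+1}+\frac{4a_{k+1}}{m_0}\int|g|^2\mathrm d\pi^\iota,$$

which tends to zero. Consequently

$$\mathbb E\int|g-\sigma^\iota_t|^2\,\beta_{k,t}(\mathrm dg)\to0.\tag{18}$$

In particular $\sigma_t^\iota$ has law $\pi^\iota$. Take the labels independent of $Z$ and include them in $\mathcal F_0$. After modification on a null set, $\sigma^\iota$ is $L$-valued and admissible.

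The exponent $\psi$ is continuous, grows at most quadratically and has nonpositive real part, and $\pi^\iota$ has a fourth moment. So (18) gives, for every step function $u$,

$$\mathbb E\exp\Big\{\int_0^\tau\psi_{\beta_{k,t}}(u_t)\,\mathrm dt\Big\}\to\mathbb E\exp\Big\{\int_0^\tau\psi\big((\sigma^\iota_t)^\top u_t\big)\,\mathrm dt\Big\}.$$

Thus the finite-dimensional laws of $X^k$ converge to those of $\int\sigma^\iota\mathrm dZ$. Total variation is lower semicontinuous under this convergence, so the limit laws also satisfy (17).

Finally, $\|\sigma^\iota-h_\iota\|^2_{L^2}$ is a sum of $N_2$ independent contributions, one from each cell of level two. Its mean is at most $\epsilon^2/2$, and its variance is at most $N_2^{-1}\int|g-h_\iota|^4\mathrm d\pi^\iota$. The tree and $\eta$ were fixed before $N_2$, so we may also require $\mathbb P(\|\sigma^\iota-h_\iota\|_{L^2}>\epsilon)\le\eta/8$. Condition each $\sigma^\iota$ on the complementary event. This preserves admissibility and independence from $Z$, and the two laws are then at distance at most $1-\eta/4$. ◇

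**Proof of Theorem 1.** Call a closed subgroup $L\subset G$ *revealed* if (i) holds with $L$ in place of $H$. The group $G$ is revealed. Define $H$ as the intersection of all revealed subgroups. By the Lindelöf property, it is the intersection of countably many of them, say $L_k$. The map $G/H\to\prod_kG/L_k$ is a continuous injection, so $H$ is revealed. This proves (i).

We show that $H$ is opaque. There is a Borel section $\varsigma:G/H\to G$ with $w(\varsigma(gH))\le2w(g)$. Indeed, the quotient map restricted to the compact set $\{w\le2^m\}$ has a Borel section over its image, and for each coset we use the smallest possible $m$.

Let $\sigma$ be admissible, and let $s_t$ be a $(\mathcal G_t)$-predictable version of $\varsigma(\sigma_tH)$. After modification on a null set, $h_t=s_t^{-1}\sigma_t$ is $H$-valued. It is admissible, since $w(h_t)\le2w(\sigma_t)^2$. Take elementary $(\mathcal G_t)$-predictable processes $\xi^k\to s^{-1}$ in $L^4(\mathrm dt\otimes\mathbb P)$. By (12),

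$$\int_0^t\xi^k\,\mathrm dX=\int_0^t\xi^k\sigma\,\mathrm dZ\to\int_0^th\,\mathrm dZ$$

in probability. So $\int h\,\mathrm dZ$ is $(\mathcal G_t)$-adapted. By Lemma 1, applied to $h$, the process $f(h_t)$ has a $(\mathcal G_t)$-predictable version for each $f\in\mathcal O(H)$.

These functions separate the points of $H/H'$. Indeed, if $f(a)=f(a')$ for all $f\in\mathcal O(H)$, left invariance gives $f(g)=f(ga^{-1}a')$ for all $g$ and $f$, so $a^{-1}a'\in H'$. Countably many functions suffice, by separability. Therefore $h_tH'$, and with it $\sigma_tH'=s_th_tH'$, has a $(\mathcal G_t)$-predictable version. So $H'$ is revealed and $H'=H$. This means that $H$ is opaque.

Next let $L$ be opaque, and suppose that $h\in L\setminus H$. Choose a bounded continuous function $\Phi$ on $G/H$ with $\Phi(H)=0$ and $\Phi(hH)=1$. Apply Lemma 5 to $I$ and $h$ with $\tau=1$, and let an independent $\mathcal F_0$-measurable fair coin choose $\sigma$ from $\sigma^0,\sigma^1$. For small $\epsilon$, the value of $\int_0^1\Phi(\sigma_tH)\,\mathrm dt$ determines the coin. By (i), this value is almost surely a function of $X$. The two laws are then singular, a contradiction. Hence $L\subset H$.

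For (ii), apply Lemma 5 independently on each interval where $s$ and $s'$ are constant, with $L=H$, $h_0=I$, $h_1=s^{-1}s'$ and a sufficiently small tolerance. Multiply the resulting volatilities on the left by $s$. Invertible linear maps and finite products preserve nonsingularity.

For (iii), suppose that $\Psi(s)\ne\Psi(s')$. Approximate $s$ and $s^{-1}s'$ in $L^4$ by step functions with values in $G$ and $H$. By continuity of $\Psi$, we may then assume that $s,s'$ are step functions. For small $\epsilon$, a threshold separates the values of $\Psi$ on their $\epsilon$-neighbourhoods. Conditioning on the volatilities in (ii), we see that comparing the estimators with this threshold gives tests whose two error probabilities tend to zero. This contradicts (ii). ◇

### 7.2. Proof of Theorem 2

The argument follows the idea, going back to Kraft (1955), of obtaining uniform procedures from mixtures. We use the following case of the minimax theorem of Fan (1953). Suppose that $R(U,Q)$ is convex in $U$ on a convex set, and continuous and affine in $Q$ on a compact convex set. Then $\inf_U\max_QR=\max_Q\inf_UR$.

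By truncation and the moment bounds, we may assume that $\Phi$ is bounded. Write $Y(s)$ for either $\Phi(s_\cdot)\in L^1[0,1]$ or $\Psi(s)\in\mathbb R$. It is bounded and $L^2$-continuous on the admissible curves.

Let $\mathcal Q$ be the set of laws on $L^2\times D[0,1]$ of pairs $(\sigma,Z)$ satisfying Condition 1. In terms of the coordinates $(s,z)$, it is described by three requirements:

(a) $z$ has the law of $Z$;

(b) for each $t$, the increments of $z$ after $t$ are independent of $(s\mathbf 1_{[0,t]},z_{\cdot\wedge t})$;

(c) the bounds of Condition 1 hold, with $w=\infty$ outside $G$.

These requirements are sufficient because the left derivative of $\int_0^ts_u\,\mathrm du$ provides a predictable version of $s$. Given (a), requirement (b) consists of identities that are linear in the law and involve bounded, almost surely continuous test functions. The functionals in (c) are nonnegative and lower semicontinuous. So $\mathcal Q$ is convex and weakly closed.

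Let $s^{(m)}$ vanish on $[0,1/m]$, and on each later block of length $1/m$ let it equal the average of $s$ over the preceding block. By Jensen's inequality,

$$\sup_{Q\in\mathcal Q}\mathbb E_Q\|s-s^{(m)}\|_{L^2}^2\le2\omega(2/m)+O(m^{-1/2}).\tag{19}$$

Each $s^{(m)}$ lies in a finite-dimensional space and has bounded second moments. Hence $\mathcal Q$ is tight, and therefore compact. By (12) and (19), $X_t$ is the limit in probability of $\int_0^ts^{(m)}\mathrm dz$, uniformly over $\mathcal Q$. The latter is an almost surely continuous function of $(s,z)$.

Let $U$ range over the bounded Lipschitz functions of finitely many values of $X$, taking values in the same space as $Y$. It follows that

$$R(U,Q)=\mathbb E_Q\|U(X)-Y(s)\|$$

is continuous and affine in $Q$. It is also convex in $U$.

We have $Y(s)=Y(\varsigma(sH))$. By Theorem 1(i), under each $Q$ this is almost surely a measurable function of $X$. So $\inf_UR(U,Q)=0$ for each $Q$. The minimax theorem gives $U_k$ with $\sup_QR(U_k,Q)\le1/k$.

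Replace each time $t$ used by $U_k$ by $\lfloor nt\rfloor/n$. By (12) and the moment bounds, the risk changes by $o(1)$ as $n\to\infty$, uniformly over $\mathcal Q$. Letting $k=k_n\to\infty$ slowly enough completes the proof. ◇

### 7.3. Proofs of Theorems 3 and 4

For a bounded Borel function $F$ vanishing near the origin, put $\mathcal AF(g)=\int F(gx)\,\nu(\mathrm dx)$. Inequality (4) extends to such $F$ by approximation, since $\nu^{|\mu|+\kappa}$ is finite away from the origin.

**Lemma 6.** *Let each $F_k$ belong to $\mathcal T$, or be bounded, Borel and zero near the origin. Suppose that, for some constants $c_k$, we have $\mathcal AF_k-c_k\to f$ and $\mathcal AF_k^2\to0$ pointwise on $H$, with both sequences bounded by $Cw^p$ for some $C,p$. Then $f$ is constant Haar-almost everywhere on $H$, and everywhere if it is continuous.*

**Proof.** By (4) and dominated convergence, $\mu(f)=0$ for all $\mu\in\mathcal N(H)$. Apply Lemma 2. ◇

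**Proof of Theorem 3.** (i) Let $F(x)=r^\alpha\{1-\cos(u\cdot x/r)\}$ with $r\le1$. Then $\mathcal AF(g)=-r^\alpha\operatorname{Re}\psi(g^\top u/r)$ and $\mathcal AF^2\le2r^\alpha\mathcal AF$. For $\alpha=2$ and $r\downarrow0$, $\mathcal AF(g)$ tends to $u^\top gcg^\top u/2$, and Lemma 6 gives the first claim. If $Z$ is symmetric $\alpha$-stable, then $\mathcal AF(g)=-\psi(g^\top u)$, so $H$ preserves the law of $Z$. Conversely, the group preserving that law is opaque, as noted in Section 6.

(ii) Let $N(r)=\nu(|x|>r)$. Since $r^2N(r)$ is bounded near zero, we can choose $r_k\le1/k$ at which it attains at least half its supremum over $(0,1/k]$. Then $N(tr_k)\le2t^{-2}N(r_k)$ for $t\le1$. This is the classical selection of Pólya peaks.

Add a sphere at infinity to $\mathbb R^d\setminus\{0\}$, obtaining $E=(0,\infty]\times S^{d-1}$, on which $G$ acts continuously. Along a subsequence, $\nu(r_k\,\cdot)/N(r_k)$ converges vaguely on $E$ to a measure $\lambda$ with $\lambda(|x|\ge1)\ge1$. For $\phi\in C_c(E)$, let $F_k(x)=\phi(x/r_k)/N(r_k)$. Then

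$$\mathcal AF_k(g)\to\int\phi(gx)\,\lambda(\mathrm dx),\qquad|\mathcal AF_k|\le Cw^2,\qquad\mathcal AF_k^2\le Cw^2/N(r_k).$$

By Lemma 6, $H$ preserves $\lambda$. Let $\lambda_\infty$ be the part of $\lambda$ at infinity. By (7), $\lambda_\infty$ charges no hyperplane, and $\lambda$ is not carried by the closure of a hyperplane.

If $\lambda_\infty\ne0$, we use an argument of Furstenberg (1963). Suppose that $h_k\in H$ and $h_k/\|h_k\|$ converges to a singular matrix $A$. For $\lambda_\infty$-almost every direction $x$ we have $Ax\ne0$, and the direction of $h_kx$ converges to that of $Ax$. By invariance, $\lambda_\infty$ is carried by the range of $A$, which is impossible. So the condition numbers of the elements of $H$ are bounded.

If $\lambda_\infty=0$, suppose that $\|h_k\|\to\infty$ and $h_k/\|h_k\|\to A$. There is a compact $K\subset\mathbb R^d\setminus\ker A$ with $\lambda(K)>0$. The sets $h_kK$ tend to infinity and have mass $\lambda(K)$, which contradicts $\lambda_\infty=0$. So $H$ is bounded.

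In both cases $\{h/|\det h|^{1/d}:h\in H\}$ is a bounded group. Averaging $gg^\top$ over its compact closure gives $\Sigma$.

Now assume (8), and let $|x|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. Then $|hx|_\Sigma=e^{\theta(h)}|x|_\Sigma$ for a continuous homomorphism $\theta:H\to\mathbb R$ with $e^{|\theta(h)|}\le w(h)$. With $y=\log(1/|x|_\Sigma)$, put

$$J(R)=\int_{1<y<R}y^{-2}\,\mathrm d\nu,\qquad F_R(x)=\frac1{J(R)}\Big(\frac1{y\vee1}-\frac1R\Big)_+.$$

We have $J(R)\to\infty$ and $J(R)=O(e^{2R})$. As above, let $R\to\infty$ along values with $J(R+t)\le2e^{3t}J(R)$ for $t\ge0$. On $H$, $\mathcal AF_R(h)=a_R(\theta(h))$, where $a_R(\theta)=\int F_R(e^\theta x)\,\nu(\mathrm dx)$ has derivative

$$a_R'(\theta)=\frac1{J(R)}\int_{1<y-\theta<R}(y-\theta)^{-2}\,\mathrm d\nu.$$

When $y-\theta>1$ we have $y\le(1+|\theta|)(y-\theta)$, so $0\le a_R'(\theta)\le Ce^{5|\theta|}$. Also $a'_R\ge1-o(1)$ uniformly on $[0,1]$, and

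$$\mathcal AF_R^2(h)\le\frac{a_R'(\theta)}{J(R)}+\frac{\nu(y\le1+\theta)}{J(R)^2}\le\frac{Ce^{5|\theta|}}{J(R)},\qquad\theta=\theta(h).$$

A subsequence of $a_R-a_R(0)$ converges pointwise to a nondecreasing $f$, with $f\le0$ on $(-\infty,0]$ and $f\ge1$ on $[1,\infty)$. By Lemma 6, $f\circ\theta$ is almost everywhere constant on $H$. If $\theta\not\equiv0$, the open sets $\{\theta<0\}$ and $\{\theta>1\}$ are both nonempty, a contradiction.

(iii) The measure $\nu$ is carried by the coordinate axes. Let $V$ be the union of all families of axes that are permuted by $H$, and suppose that some axis is not in $V$. Construct $\lambda$ as in (ii) from the restriction of $\nu$ to the complement of $V$, and multiply $F_k$ by $\mathbf 1_{x\notin V}$. For $h\in H$, we have $hx\in V$ exactly when $x\in V$, so the same argument shows that $H$ preserves $\lambda$. Then $H$ permutes the axes charged by $\lambda$, which contradicts the definition of $V$. ◇

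**Proof of Theorem 4.** (i) We allow complex measures, treating real and imaginary parts separately. Let $L$ be opaque. It preserves $c$ by Theorem 3(i), since $L\subset H$. Let $\chi$ be a nontrivial irreducible character of degree $d_\chi$. Convolution by $d_\chi\chi$ is a continuous finite-rank operator on $L^1(L)$ that fixes $\chi$. By Lemma 2, $\chi\,\mathrm dg$ lies in the closure of $\chi*\mathcal N_0(L)$, and hence in this finite-dimensional space itself. Since $|\chi|*\kappa$ has a bounded density, (14) gives $\chi\,\mathrm dg\prec\mathrm dg$. Testing on bounded functions that vanish near the origin yields (9).

Conversely, assume the two conditions, and let $F_e$ be the even part of $F\in\mathcal T$. By symmetry of $Z$ and invariance of $c$,

$$\int_L\chi\,\mathcal AF\,\mathrm dg=\int F_e\,\mathrm d\nu_\chi,\qquad\int F_e^2\,\mathrm d\nu_1\le\int_L\mathcal AF^2\,\mathrm dg.$$

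So (9) gives $\chi\,\mathrm dg\in\mathcal N(L)$. The left translates of $\chi$ span the matrix coefficients of its representation. By the Peter–Weyl theorem, $\mathcal O(L)$ contains only constants.

(ii) Consider the positive jumps; the negative jumps are treated in the same way. The function $\lambda(y)=k(e^{-y})$ is nondecreasing. Its block integrals $n_j=\int_j^{j+1}\lambda$ satisfy $\sum_{j<0}n_j<\infty$, and $n_j=O(e^{2j})$ as $j\to\infty$. For $0\le\theta\le1$,

$$\int\big\{\sqrt{\lambda(y+\theta)}-\sqrt{\lambda(y)}\big\}^2\mathrm dy\le\sum_j\big(\sqrt{n_{j+2}}-\sqrt{n_{j-1}}\big)^2.$$

If $Z$ is the sum of its jumps and (10) holds, then (11) and translation invariance show that $G$ is opaque.

Suppose next that the series in (10) diverges. Then $n_j\to\infty$. Put

$$d_j=n_{j+1}-n_j,\qquad\Lambda_j=\sup_{i\ge j}e^{-3(i-j)}n_i,\qquad B_R=\sum_{j\le R}d_j^2/\Lambda_j.$$

We have $\Lambda_j=\max(n_j,e^{-3}\Lambda_{j+1})$. Hence $\Lambda_j\le\Lambda_{j+1}\le e^3\Lambda_j$ and $B_R\le e^3n_{R+1}$.

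We claim that $B_R\to\infty$. There are arbitrarily large $i$ with $\Lambda_i=n_i$. If $B_R$ were bounded, every sufficiently large such $i$ would satisfy $d_{i-1}\le\sqrt{\Lambda_{i-1}}\le\sqrt{n_i}\le n_i/2$, and hence $\Lambda_{i-1}=n_{i-1}$. By downward induction, $\Lambda_j=n_j$ for all large $j$. The terms $d_j^2/n_j$ would then be summable over large $j$, which implies (10). This proves the claim.

Let $R\to\infty$ along integers with $B_{R+i}\le e^{3i}B_R$ for all $i\ge0$. Let $F_R$ equal $d_j/(\Lambda_jB_R)$ on $(e^{-j-1},e^{-j}]$ for $j\le R$, and zero elsewhere. The function

$$a_R(\theta)=\mathcal AF_R(e^\theta)=\int F_R(e^{-y})\lambda(y+\theta)\,\mathrm dy$$

is nondecreasing. For integer $i$, the Cauchy–Schwarz inequality gives

$$a_R(i+1)-a_R(i)=\frac1{B_R}\sum_{j\le R}\frac{d_jd_{j+i}}{\Lambda_j}\le e^{3|i|},$$

with equality at $i=0$. Moreover $\mathcal AF_R^2(e^\theta)\le e^{3(|\theta|+1)}/B_R$. By Helly's selection theorem, a subsequence of $a_R-a_R(0)$ converges pointwise to a nondecreasing $f$ with $f(0)=0$ and $f(1)=1$. As in the proof of Theorem 3(ii), Lemma 6 forces $H=\{1\}$.

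It remains to treat the case where (10) holds but $Z$ is not the sum of its jumps. By (10), $n_j^\pm=O(j)$, so the jumps are summable. If $c>0$, Theorem 3(i) gives $H=\{1\}$. Otherwise $Z$ has a nonzero drift $b_0$. For $F(x)=r\sin(x/r)$ and $r\downarrow0$, dominated convergence gives $\mathcal AF(g)\to gb_0$ and $\mathcal AF^2(g)\to0$, with both bounded by $Cw^2$. Lemma 6 again gives $H=\{1\}$. ◇
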